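# How Dense Must a Parameter Be for $k$-Step Adam? Sharp Thresholds for Stability and Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Large click-through rate (CTR) models contain dense parameters, which receive a gradient in every mini-batch, and sparse parameters, which rarely do. The training system of Zhao et al. (2022) synchronizes the sparse ones at every step. It trains the dense ones with $k$-step Adam, in which $N$ workers share a second moment that is frozen between merges. We ask how dense a parameter has to be for this algorithm to be safe.

We answer the question for least squares with a coordinate that is active with probability $p$, at the production setting $\beta_1=0$. The governing quantity is
$$\kappa=\frac{2N\log(1-p)}{\log\beta_2}\approx\frac{2Np}{1-\beta_2}.$$
For every $k\ge2$ and every learning rate, the time-averaged law of the iterates is tight exactly when $\kappa>k-1$. The time-averaged expected loss is bounded exactly when $\kappa>3(k-1)$. For sufficiently rare features, the iterates tend to infinity almost surely, although all workers have the same strongly convex objective. As $k(1-\beta_2)\to0$, this transition occurs at $\kappa=1/2$. We also give the boundary in closed form when a damping constant is added to the denominator. With $k=1$, the iterates are bounded for every $p$.

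## 1 Introduction

Communication limits the speed of distributed CTR training, and periodic model merging is a standard way to reduce it. Zhao et al. (2022) brought this idea to Adam (Kingma and Ba, 2015) at industrial scale. They apply it to about $10^6$ dense parameters. The remaining $10^{11}$ sparse parameters use AdaGrad, to save memory, and are synchronized at every step, which is cheap. Activation frequencies, however, vary over many orders of magnitude. It is natural to ask whether the optimizer itself dictates a boundary between dense and sparse.

Existing theory does not locate such a boundary. Chen, Li and Li (2020) showed that unshared adaptive learning rates can diverge on heterogeneous data. They restored convergence with a shared, nondecreasing second moment. Zhao et al. (2022) drop the monotonicity and assume bounded gradients and a slowly varying preconditioner. Cheng and Glasgow (2024) analyze a clipped variant whose preconditioner is refreshed locally.

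For single-machine Adam, the classical counterexamples exploit the correlation between a gradient and its own denominator (Reddi et al., 2018). Delaying the second moment has been proposed as a cure (Zhou et al., 2019; Taniguchi et al., 2024). For strongly convex sample losses, Dereich, Do and Jentzen (2026) prove that ordinary Adam is pathwise bounded.

An outdated second moment is known to cause oversized updates and loss spikes (Shazeer and Stern, 2018; Wortsman et al., 2023). Closest to our model, Ferbach et al. (2026) study update sizes of long-memory Adam variants under a sparse gradient oracle. Kar (2026) shows that a ratio proportional to $1/\kappa$ controls the bias of RMSProp on periodically arriving tokens. Power-law tails are also known for SGD on least squares (Gürbüzbalaban et al., 2021), with an exponent that depends on the learning rate. We know of no earlier necessary and sufficient stability condition for $k$-step Adam under sparse gradients.

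**Challenges & approaches.** There are two obstacles. First, the step size and the iterate feed back into each other. An idle stretch inflates the step size, the next gradients throw the iterate far away, and the resulting large second moment slows its return. We capture this cycle with a four-term Lyapunov function and a matching count of excursions.

Second, divergence is decided by a balance between many small contractions and rare overshoots. We evaluate that balance by using small powers of the iterate as supermartingales. This device, and the critical index $1/2$, are known for oscillating random walks with prescribed heavy-tailed jumps (Kemperman, 1974; Menshikov, Petritis and Wade, 2016). Those results do not apply directly, since our data are bounded and the optimizer creates the heavy tails through its own memory.

**Contributions.**

- We determine exactly which time-averaged moments of $k$-step Adam stay bounded, including the boundary cases. The critical order is $\kappa/(k-1)-1$, whatever the learning rate (Theorem 1).
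- We give a criterion for almost sure divergence (Theorem 2) and evaluate it in closed form for small $k(1-\beta_2)$ (Corollary 2). Divergence survives a small damping constant. Without damping, it also survives learning rates that decay as $r^{-\gamma}$ in round $r$, for every $\gamma<1/\kappa$. This exponent is sharp.
- We evaluate the thresholds at the published production parameters.

## 2 Preliminaries

This section describes the data model and the algorithm, and shows that the problem disappears when $k=1$.

### 2.1 Sparse Regression Model

We follow one coordinate $x\in\mathbb R$. In least squares with one-hot inputs, coordinates do not interact under Adam, so the results apply to each of them. At every step, each worker draws $(\xi,a,y)$ and receives the gradient of $\frac12\xi a(x-y)^2$. We assume the following.

**A1:** The draws are i.i.d. over steps and workers. The indicator $\xi$ is Bernoulli$(p)$ with $0<p<1$, and is independent of $(a,y)$.

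**A2:** $|y|\le1$, and the law of $y$ has no atoms.

**A3:** $0<a_-\le a\le a_+$, and given $y$, the weight $a$ has a density bounded by $B$.

All workers thus minimize the strongly convex quadratic $f(x)=\frac p2\mathbb E[a(x-y)^2]$. We call a draw with $\xi=1$ a *hit*.

### 2.2 $k$-Step Adam

We use Algorithm 2 of Zhao et al. (2022) with $\beta_1=0$, as in their experiments, and write $\beta=\beta_2\in(0,1)$. Only the average of the local second moments is ever used, and we denote its square root by $w$. We allow a damping constant $\epsilon\in[0,1]$ in the denominator. The published algorithm is the case $\epsilon=0$.

> **Algorithm 1.** One round, $(x,w)\mapsto(x',w')$, with learning rate $\alpha>0$.
>
> 1. Set $\eta=\alpha/(w+\epsilon)$ and $z_{1,i}=x$ for $i=1,\dots,N$.
> 2. For $j=1,\dots,k$, compute $g_{j,i}=\xi_{j,i}a_{j,i}(z_{j,i}-y_{j,i})$. If $j<k$, set $z_{j+1,i}=z_{j,i}-\eta g_{j,i}$.
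> 3. Set $w'^2=\beta^kw^2+\frac{1-\beta}{N}\sum_{i,j}\beta^{k-j}g_{j,i}^2$.
> 4. Set $\tilde x=\frac1N\sum_iz_{k,i}$ and $x'=\tilde x-\frac{\alpha}{w'+\epsilon}\cdot\frac1N\sum_ig_{k,i}$.

Let $(x_r,w_r)$ be the state after $r$ rounds, starting from arbitrary fixed $x_0$ and $w_0>0$. Put
$$X=1+|x|,\qquad m=k-1,\qquad A=\frac{\alpha}{\sqrt{1-\beta}},\qquad h=\frac k2\log\frac1\beta .$$

A round without hits is *idle*, and any other round is *active*. An idle round maps $(x,w)$ to $(x,e^{-h}w)$. It has probability
$$\rho=(1-p)^{Nk}=e^{-\kappa h},\qquad \kappa=\frac{2N\log(1-p)}{\log\beta}.$$
Thus $\kappa$ is the tail index of the factor by which an idle stretch inflates $1/w$.

### 2.3 Why Is Merging at Every Step Safe?

**Proposition 1.** *Suppose that $k=1$, or that each local move $\eta g_{j,i}$ is clipped to $[-A,A]$. Then $|x_r|\le\max(|x_0|,1+\sqrt NA)$ for all $r$.*

**Proof.** Line 3 gives $\alpha|g_{k,i}|/w'\le\sqrt NA$. So every move of a worker, including its share of line 4, has length at most $\sqrt NA$ and is directed toward a point of $[-1,1]$. Such moves preserve $[-R,R]$ whenever $R\ge1+\sqrt NA$, and so does averaging. $\square$

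The safeguard is a coordinate-wise form of the update clipping of Shazeer and Stern (2018). From now on, $k\ge2$ and there is no clipping.

## 3 Round-Level Analysis

The positive constants $c,C$ may change from line to line. They may depend on $\alpha,\beta,k,N,p$, the data law and fixed exponents, but not on the current state or on $\epsilon$. Lemmas 1–3 and 4(a) use the learning rate only through an upper bound. They therefore remain valid if each round has its own rate in $(0,\alpha]$.

### 3.1 Deterministic Bounds

**Lemma 1.** *Let $\eta_0=1/(2a_+)$ and $R_0=2^m(2+A)$.*

*(a) $w'\ge e^{-h}w$. In an active round, $w'\ge c|x-y^*|$, where $y^*$ is the label of the earliest hit, with ties broken by worker index. In particular, an active round with $X\ge3$ has $w'\ge cX$.*

*(b) $|x'-\tilde x|\le A$, $\;X'\le CX(1+\eta)^m$, and $w'\le e^{-h}w+CX(1+\eta)^m$.*

*(c) $|x'-x|\le C\eta w'$. If $\eta\le1$, then also $|x'-x|\le C\eta X$.*

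*(d) If $|x|\ge R_0$ and $\eta\le\eta_0$, then $X'\le(1-c\eta\,\xi_{1,1})X$.*

**Proof.** Line 3 gives $w'\ge e^{-h}w$ and $w'\ge c\max|g_{j,i}|$. The earliest hit is evaluated at $x$, which proves (a).

For (b), the first bound follows from line 3 and the Cauchy–Schwarz inequality. The others follow from $|g_{j,i}|\le a_+(1+|z_{j,i}|)$ and $1+|z_{j,i}|\le X(1+\eta a_+)^m$.

By (a), the step size in line 4 is at most $e^h\eta$. Hence $|x'-x|\le C\eta\max|g_{j,i}|$, which gives (c).

For (d), take $x>0$, the other sign being symmetric. Then $z_{j+1,i}+1\ge(z_{j,i}+1)/2$, so all local iterates exceed $1+A$ and all gradients are nonnegative. Therefore $0<x'\le\tilde x\le x-\xi_{1,1}\eta a_-(x-1)/N$. $\square$

### 3.2 Cancellation and the Second Moment

Up to terms coming from the labels, the local steps multiply $x$ by
$$M(\eta)=\frac1N\sum_{i=1}^N\prod_{j=1}^m(1-\eta\,\xi_{j,i}a_{j,i}).$$
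The next lemma shows that this factor is rarely close to zero.

**Lemma 2.** *Condition on the hit pattern, and let $H$ be the number of hits in the first $m$ steps. Then $\mathbb E|M(\eta)|^{-1/2}\le C_0^H$, where $C_0$ depends only on $a_+$ and $B$. Moreover, $\mathbb E(X/X')^{1/2}\le C$ from every state.*

**Proof.** Condition also on the labels. We claim that $\mathbb E|c_0+c_1a|^{-1/2}\le C_0|c_0|^{-1/2}$ for all real $c_0,c_1$. If $|c_1|a_+\le|c_0|/2$, this holds with constant $\sqrt2$. Otherwise it follows from $\sup_u\mathbb E|a-u|^{-1/2}\le1+4B$.

Let $P$ be affine in each of the $H$ weights. Integrating out one weight at a time gives $\mathbb E|P|^{-1/2}\le C_0^H|P(0)|^{-1/2}$. Apply this to $M$, for which $P(0)=1$, and to $\tilde x$, for which $P(0)=x$. Finally, $X/X'\le2$ if $|x|\le1$, and $X/X'\le2(1+A)|x|/|\tilde x|$ otherwise. $\square$

Set $\nu=\min(\kappa,1)/(4m)$ and $\omega(d)=\sup_x\mathbb P(|y-x|\le d)$. By **A2**, $\omega(d)\to0$ as $d\to0$.

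**Lemma 3.** *(a) If $0<b<\kappa$, then $\mathbb E\,w'^{-b}\le(1-c)w^{-b}+C$.*

*(b) $\mathbb E[w_r^{-\nu}+(w_r/X_r)^\nu]$ is bounded uniformly in $r$ and $\epsilon$.*

**Proof.** Lemma 1(a) gives
$$\mathbb E\,w'^{-b}\le(\rho+\omega(d))e^{hb}w^{-b}+(cd)^{-b}.$$
Since $\rho e^{hb}<1$, choosing $d$ small proves (a).

Let $Q=w/X$. By Lemma 1(b,c), there is $W$ such that $w\ge W$ implies $X'\ge e^{-h/2}X$ and $Q'\le e^{-h/2}Q+C$. If $w<W$, then $Q'\le C(1+\eta)^mX/X'$. By Lemma 2, in both cases
$$\mathbb E\,Q'^\nu\le e^{-h\nu/2}Q^\nu+C(1+w^{-m\nu}).$$
Since $m\nu<\kappa$, iterating this inequality together with (a) proves (b). $\square$

### 3.3 Excursions

Let $T(L)=L^{\min(\kappa,1)}$ if $\kappa\ne1$, and $T(L)=L/\log L$ if $\kappa=1$.

**Lemma 4.** *(a) There is $\eta_1$ such that, from any state with $\eta\ge\eta_1$, we have $\mathbb P\big(\min(X',w')\ge c\eta^m\big)\ge c$.*

*(b) Let $L\ge3$ and $\min(X_0,w_0)\ge2L$. With probability at least $1/2$, $X_r\ge L$ for all $0\le r\le cT(L)$.*

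**Proof.** (a) Fix $d$ with $\omega(d)\le1/2$. With probability at least $c$, worker 1 has $k$ hits, the other workers have none, and $|x-y_{1,1}|\ge d$. On this event put $e_j=|z_{j,1}-y_{j,1}|$. Then $e_1\ge X/(1+2/d)$. If $\eta a_-\ge2+4/d$, induction gives
$$e_{j+1}\ge(\eta a_--1)e_j-2\ge\tfrac12\eta a_-e_j .$$
So $e_k\ge c\eta^mX$. For large $\eta$, the claim follows from $w'\ge ce_k$ and $|x'|\ge(e_k-1)/N-|x|-A$.

(b) Let $I_r$ be the length of the idle run ending at time $r$, so that $\mathbb P(I_r\ge j)\le\rho^j$. As long as $X_0,\dots,X_r\ge L$, Lemma 1(a) gives $w_r\ge cLe^{-hI_r}$. Lemma 1(c) then gives $X_{r+1}\ge(1-U_r)X_r$, where $U_r=\min(1,Ce^{hI_r}/L)$. We have
$$\mathbb E\,U_r\le\sum_{j\ge0}e^{-\kappa hj}\min(1,Ce^{hj}/L)\le C/T(L).$$
Let $n=\lfloor cT(L)\rfloor$ with $c$ small. By Markov's inequality, $\sum_{r<n}U_r\le1/2$ with probability at least $1/2$. On that event, induction gives $X_r\ge X_0/2\ge L$ for all $r\le n$. $\square$

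## 4 Stability of $k$-Step Model Merging

We measure stability through the time averages
$$\mathcal M_n(\theta)=\frac1n\sum_{r<n}\mathbb E|x_r|^\theta,\qquad \mathcal P_n(R)=\frac1n\sum_{r<n}\mathbb P(|x_r|\le R).$$

**Theorem 1.** *Assume **A1–A3**, and let $\theta^*=\kappa/(k-1)-1$. For every $\alpha>0$ the following hold.*

*(i) If $0<\theta<\theta^*$, then $\mathcal M_n(\theta)$ is bounded uniformly in $n$ and $\epsilon\in[0,1]$.*

*(ii) If $\theta\ge\theta^*>0$, then $\liminf_n\mathcal M_n(\theta)$ is infinite for $\epsilon=0$ and tends to infinity as $\epsilon\downarrow0$.*

*(iii) If $\theta^*\le0$, then for every $R$, $\limsup_n\mathcal P_n(R)$ is zero for $\epsilon=0$ and tends to zero as $\epsilon\downarrow0$.*

Taking $\theta$ small, and then $\theta=2$, turns the theorem into conditions on $p$.

**Corollary 1.** *Let $\epsilon=0$. The time-averaged laws of $x_r$ are tight if and only if*
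$$p>1-\beta_2^{(k-1)/(2N)}.$$
*The averages $\frac1n\sum_{r<n}\mathbb Ef(x_r)$ are bounded if and only if $p>1-\beta_2^{3(k-1)/(2N)}$.*

**Discussion.** The second moment remembers about $1/(1-\beta_2)$ steps. Stability requires the whole cluster to see a feature about $(k-1)/2$ times within that memory. The admissible merging period therefore grows linearly with $N$, and a smaller learning rate does not change it. Below the threshold, any stability is due to the damping constant and is lost as that constant vanishes. There is no conflict with the convergence theorem of Zhao et al. (2022), whose bounded-gradient assumption excludes this model.

**Proof of Theorem 1(i).** Put $q=1+\theta$ and $b=mq$, so that $q\le b<\kappa$. Define
$$V_1=X^q,\qquad V_2=w^\theta,\qquad V_3=X^qw^{-b},\qquad V_4=w^{-b}.$$
Write $\Delta$ for the expected change over one round. We claim that
$$\begin{aligned}
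\Delta V_1&\le-c_1X^q/(1+w)+CV_3+C, &\quad \Delta V_2&\le-c_2V_2+C_2X^\theta+CV_3,\\
\Delta V_3&\le-cV_3+CV_4+C, &\quad \Delta V_4&\le-cV_4+C.
\end{aligned}$$

For $V_1$, there are three cases. If $\eta>\eta_0$, then $w\le C$, and both $V_1$ and $V_1'$ are at most $CV_3$ by Lemma 1(b). If $\eta\le\eta_0$ and $|x|<R_0$, both are bounded. Otherwise, use Lemma 1(d) and $\eta\ge\alpha/(1+w)$.

For $V_2$, combine Lemma 1(b) with $(s+t)^\theta\le e^{h\theta/2}s^\theta+Ct^\theta$ and $(1+\eta)^{m\theta}\le C(1+w^{-b})$.

For $V_3$, the idle round contributes $\rho e^{hb}V_3$ to $\mathbb EV_3'$, and $\rho e^{hb}<1$. In an active round with $X\ge3$, Lemma 1(a,b) gives
$$V_3'\le CX^{q-b}(1+\eta)^b\le C+CV_4.$$
If $X<3$, Lemma 1(a,c) gives $X'/w'\le3/w'+C\eta\le C/w$. Hence $V_3'=(X'/w')^q\,w'^{-(b-q)}\le CV_4$.

The bound for $V_4$ is Lemma 3(a), so the claim holds.

Choose $\Lambda$ with $c_2\Lambda^\theta\ge C_2+1$, and set $\delta=c_1/((1+\Lambda)(C_2+1))$. Considering $w\ge\Lambda X$ and $w<\Lambda X$ separately gives
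$$\frac{c_1X^q}{1+w}+\delta c_2w^\theta\ge\delta(C_2+1)X^\theta .$$
Let $V=V_1+\delta V_2+C_3V_3+C_4V_4$, choosing first $C_3$ and then $C_4$ large. Then $\Delta V\le-\delta X^\theta+C$. Summing over rounds yields $\delta\sum_{r<n}\mathbb EX_r^\theta\le V(x_0,w_0)+Cn$. $\square$

**Proof of Theorem 1(ii) and (iii).** Fix $R,W>1$ and $\theta\ge0$. Define
$$K=\{X\le R,\ 1/W\le w\le W\},\qquad \pi_n=\frac1n\sum_{r<n}\mathbb P((x_r,w_r)\in K).$$
By Lemma 3(b) and Markov's inequality, uniformly in $r$ and $\epsilon$,
$$\mathbb P\big(X_r\le R,\ (x_r,w_r)\notin K\big)=O\big((R/W)^\nu\big).\tag{1}$$

Fix an integer $j_1$ and suppose $\epsilon\le e^{-hj_1}$. After $j\le j_1$ idle rounds starting in $K$, the step size is at least $\alpha e^{hj}/(W+1)$. Put $L_j=c_We^{mhj}$, with $c_W>0$ small and depending on $W$. Let $E_{r,j,l}$ be the event that:

- $(x_r,w_r)\in K$ and the next $j$ rounds are idle;
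- $X_{r+j+1},\dots,X_{r+j+1+l}\ge L_j$.

By Lemma 4 and the Markov property, there is $j_0=j_0(R,W)$ with $L_{j_0}>\max(R,3)$ such that
$$\mathbb P(E_{r,j,l})\ge c\,\mathbb P((x_r,w_r)\in K)\qquad\text{for } j_0\le j\le j_1,\quad 0\le l\le cT(L_j).$$

We next bound the overlap of these events. Fix the terminal time $s=r+j+1+l$. On $E_{r,j,l}$, the time $r+j$ is the last time before $s$ at which $X\le R$, so the path determines it. The condition $w_r=e^{hj}w_{r+j}\in[1/W,W]$ then leaves at most $J=1+2h^{-1}\log W$ values of $j$. Hence
$$\sum_{r+j+1+l=s}L_j^\theta\,\mathbf 1_{E_{r,j,l}}\le JX_s^\theta .$$
Taking expectations and averaging over $s<n$, we get, as $n\to\infty$,
$$\frac Jn\sum_{s<n}\mathbb EX_s^\theta\ge c\,(\pi_n-o(1))\,S(j_1),\qquad S(j_1)=\sum_{j=j_0}^{j_1}\rho^jL_j^\theta\,T(L_j).\tag{2}$$

For (iii), take $\theta=0$, so that the left side of (2) equals $J$. The terms of $S$ have order
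$$e^{(m-\kappa)hj}\ \ (\kappa>1),\qquad e^{(m-1)hj}/j\ \ (\kappa=1),\qquad e^{\kappa(m-1)hj}\ \ (\kappa<1).$$
Since $\kappa\le m$ and $m\ge1$, we have $S(j_1)\to\infty$ in every case. By (2), $\limsup_n\pi_n\le CJ/S(j_1)$ for all $\epsilon\le e^{-hj_1}$. Add (1), then let $j_1\to\infty$ and finally $W\to\infty$.

For (ii), we have $\kappa>m\ge1$. The terms of $S$ have order $e^{(m(1+\theta)-\kappa)hj}\ge1$, so again $S(j_1)\to\infty$. By part (i) and (1), we can fix $R$ and $W$ such that $\pi_n\ge1/2$ for all $n$ and $\epsilon$. The claim follows from (2). $\square$

## 5 Divergence of $k$-Step Model Merging

When $\kappa\le k-1$, the iterate may still return from each excursion, or it may leave for good. To separate these outcomes, let $\ell(\eta)=\mathbb E\log|M(\eta)|$. For $\kappa<1$ and $u>0$, define
$$D(u)=h\sum_{j\in\mathbb Z}u_j^\kappa\,\ell\Big(\frac{\alpha}{u_j+\epsilon}\Big),\qquad u_j=ue^{-hj}.$$
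The proof below shows that the series converges and is continuous. Since $D(ue^h)=D(u)$, it attains its extreme values.

**Theorem 2.** *Assume **A1–A3**.*

*(i) If $\kappa<1$ and $\min D>0$, then $|x_r|\to\infty$ almost surely.*

*(ii) If $\kappa<1$ and $\max D<0$, or if $\kappa\ge1$, then $\liminf_r|x_r|<\infty$ almost surely.*

*(iii) In case (i) with $\epsilon=0$, let the round starting at time $r$ use the learning rate $\alpha(1+r)^{-\gamma}$. If $0<\gamma<1/\kappa$, then still $|x_r|\to\infty$ almost surely. If $\gamma>1/\kappa$, then almost surely the step sizes are summable and $x_r$ has a finite limit.*

The criterion has a closed form when a round is short compared with Adam's memory. For real $z$, let $\operatorname{Re}z^\kappa$ equal $z^\kappa$ if $z\ge0$ and $|z|^\kappa\cos\pi\kappa$ if $z<0$. Set
$$\Gamma=\mathbb E\operatorname{Re}\Big(\epsilon-\frac{\alpha a}N\Big)^{\kappa}-\epsilon^\kappa .$$

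**Corollary 2.** *Fix $N$, $\alpha$, $\epsilon$ and the law of $(a,y)$.*

*(a) Fix $\kappa\in(0,1)$ with $\Gamma\ne0$. There is $h_0>0$ such that, for all $(k,\beta,p)$ with this value of $\kappa$ and with $h\le h_0$,*
$$\mathbb P(|x_r|\to\infty)=\begin{cases}1,&\Gamma>0,\\0,&\Gamma<0.\end{cases}$$
*For $\epsilon=0$, these two cases are $\kappa<1/2$ and $\kappa>1/2$.*

*(b) Fix any $k\ge2$ and $\beta\in(0,1)$. Suppose that $\epsilon=0$ or $\mathbb E\log|1-\alpha a/(N\epsilon)|>0$. There is $p_0>0$ such that $|x_r|\to\infty$ almost surely for all $p<p_0$.*

*For $\epsilon=0$, neither $h_0$ nor $p_0$ depends on $\alpha$.*

**Discussion.** Let $\epsilon>0$, let the weights concentrate at a value $\bar a$, and put $\lambda=\alpha\bar a/(N\epsilon)$. The condition $\Gamma>0$ becomes
$$\kappa<\tfrac12\qquad\text{and}\qquad\lambda>1+(\cos\pi\kappa)^{-1/\kappa}.$$
As $\kappa\to0$, the right side tends to $2$, the stability limit of gradient descent. It equals $5$ at $\kappa=1/4$ and $9$ at $\kappa=1/3$, and it blows up at $\kappa=1/2$. For comparison, Adam's usual defaults have $\alpha/\epsilon=10^5$.

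**Proof of Theorem 2.**

*Step 1: one round far from the origin.* Let $Y=X'/X$. For $0<|\theta|\le\nu/2$, define $F_\theta(x,w)=\mathbb E(Y^\theta-1)/\theta$. We have $|(Y^\theta-1)/\theta|\le C(Y^\nu+Y^{-\nu})$, with $C$ independent of $\theta$. Use Lemma 1(c) for small $\eta$, and Lemmas 1(b) and 2 otherwise. This gives
$$|F_\theta(x,w)|\le C\min(\eta,\eta^{m\nu}).\tag{3}$$

Suppose that $\theta\to0$, $|x|\to\infty$ and $\eta\to\eta^*\in(0,\infty)$. Then $x'=M(\eta)x+O(1)$, so $Y\to|M(\eta^*)|$, which is almost surely positive by Lemma 2. Since $2\nu\le1/2$, that lemma also gives uniform integrability. Hence
$$F_\theta(x,w)\to\ell(\eta^*).\tag{4}$$
The same argument shows that $\ell$ is continuous, and $\ell$ inherits the bound (3). Since $m\nu<\kappa$, the series $D$ converges locally uniformly when $\kappa<1$.

*Step 2: drift up to the next active round.* Let $X^+$ be the value of $X$ after the next active round, and put $G_\theta=\mathbb E((X^+/X)^\theta-1)/\theta$. Idle rounds contribute zero to $F_\theta$. Therefore $G_\theta=\sum_{j\ge0}\rho^jF_\theta(x,we^{-hj})$, that is,
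$$w^\kappa G_\theta=\sum_{j\ge0}(we^{-hj})^\kappa F_\theta(x,we^{-hj}).\tag{5}$$

Let $\kappa<1$, and take any sequence with $\theta\to0$ and $|x|,w\to\infty$. Write $w=ue^{hn}$ with $n$ an integer and $u\in[1,e^h]$. Pass to a subsequence along which $u\to u^*$. After shifting the index by $n$, (3) bounds the terms of (5) by $C\min(u_j^{\kappa-1},u_j^{\kappa-m\nu})$. By (4) and dominated convergence, $hw^\kappa G_\theta\to D(u^*)$. So if $D$ has a constant strict sign, $G_\theta$ has that sign whenever $|\theta|$ is small and $|x|,w$ are large.

Let $\kappa\ge1$, $\theta=\nu/2$ and $|x|\ge R_0$. By Lemma 1(d), each term of (5) with $we^{-hj}\ge\max(1,\alpha/\eta_0)$ is at most $-c$. The number of these terms tends to infinity with $w$. The other terms have a bounded sum by (3). So $G_\theta<0$ for large $w$.

We thus obtain an exponent $\theta$, negative in case (i) and positive in case (ii), such that for every sufficiently large $R$,
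$$\mathbb E(X^+)^\theta\le X^\theta\qquad\text{whenever }X\ge R\text{ and }w\ge cR.\tag{6}$$
Here $c\le1$ is the constant in the last claim of Lemma 1(a).

*Step 3: supermartingales.* Start from a state as in (6). Observe the process after each active round, and stop it once $X<R$. An active round starting with $X\ge R$ ends with $w'\ge cR$. So the stopped sequence $X^\theta$ is a nonnegative supermartingale.

In case (ii), suppose $X_r\to\infty$. Then, for some starting time $r$, this supermartingale is never stopped and tends to infinity. That has probability zero for each $r$, which proves (ii).

In case (i), start from $\min(X,w)\ge L\ge R$. By the maximal inequality, the probability that $X$ ever falls below $R$ is at most $(R/L)^{|\theta|}$. By the strong Markov property, it suffices to show that $\limsup_r\min(X_r,w_r)=\infty$ almost surely. We can then let $L\to\infty$ and $R\to\infty$.

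When $X$ is large enough in terms of $L$, Lemmas 1(a) and 2 give
$$\mathbb P(\min(X',w')\ge L)\ge1-\rho-C(L/X)^{1/2}\ge(1-\rho)/2.$$
By the conditional Borel–Cantelli lemma, it remains to prove that $\sup_rX_r=\infty$ almost surely.

*Step 4: unboundedness.* Lemma 3(b) and Fatou's lemma give $\liminf_rw_r/X_r<\infty$ almost surely. So on $\{\sup_rX_r<\infty\}$ there is an integer $R$ with $X_r\le R$ always and $w_r\le R$ infinitely often. To rule this out, we show that from any state with $X,w\le R$, the process reaches $X>R$ in a bounded number of rounds with probability bounded below.

Since $D>0$, some $\eta^*=\alpha/(u^*+\epsilon)$ with $u^*>0$ has $\ell(\eta^*)>0$. Hence $\mathbb P(\eta^*a>2)>0$, since otherwise $|M(\eta^*)|\le1$. By **A2**, there are $y_0\in[-1,1]$ and $d>0$ such that both of the events
$$\{\eta^*a>2,\ y\le y_0-d\},\qquad\{\eta^*a>2,\ y\ge y_0+d\}$$
have positive probability.

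Let rounds be idle until $w\le u^*$. In the next round, let every worker have exactly one hit, at step 1. Take all these hits from the first event if $x\ge y_0$, and from the second otherwise. Then $x'=x-s(x-\bar y)$, where $s\ge2$ and $\bar y$ is a weighted average of the labels. Consequently,
$$|x'-y_0|\ge|x-y_0|+2d,\qquad w'\le u^*+a_+X.$$
A bounded number of repetitions, each of bounded length, gives $X>R$. This proves (i).

*Step 5: decaying learning rates.* Let $\epsilon=0$ and $\gamma<1/\kappa$. After $j$ idle rounds from time $r$, the step size is $\eta^{(j)}=\alpha(1+r+j)^{-\gamma}e^{hj}/w$. As $r\to\infty$, the ratios $\eta^{(j+1)}/\eta^{(j)}$ tend to $e^h$ uniformly in $j$. They eventually lie in $[e^{h(1+\kappa)/2},e^h]$.

Take a sequence with $\theta\to0$ and $|x|,w,r\to\infty$. Let $n$ be the first index with $\eta^{(n)}\ge1$. Then $n\to\infty$, and along a subsequence $\eta^{(n)}\to\eta^*\in[1,e^h]$. The bounds on the ratios, together with (3) and (4), allow dominated convergence:
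$$\rho^{-n}G_\theta\to\sum_{j\in\mathbb Z}\rho^j\ell(\eta^*e^{hj})=h^{-1}(\eta^*/\alpha)^\kappa D(\alpha/\eta^*)>0.$$
So (6) and Step 3 apply at all sufficiently late times.

To replace Step 4, fix $\gamma'\in(\gamma,1/\kappa)$. Divide time into blocks by setting
$$r_1=2,\qquad j_i=\lceil\gamma'h^{-1}\log r_i\rceil,\qquad r_{i+1}=r_i+j_i+1.$$
Since $r_i=O(i\log i)$ and $\gamma'\kappa<1$, we have $\sum_i\rho^{j_i}=\infty$. Consider the averages of $(w_{r_i}/X_{r_i})^\nu$ with weights $\rho^{j_i}$. By Lemma 3(b) and Fatou's lemma, their lower limit is almost surely finite. So on $\{\sup_rX_r<\infty\}$, some integer $W$ satisfies
$$\sum_i\rho^{j_i}\,\mathbf 1\{w_{r_i}\le W\}=\infty .$$
If $w_{r_i}\le W$ and the next $j_i$ rounds are idle, the step size reaches $c\,r_i^{\gamma'-\gamma}/W$, which tends to infinity. For large $i$, the conditional probability of these idle rounds followed by the event of Lemma 4(a) is at least $c\rho^{j_i}$. By conditional Borel–Cantelli this happens infinitely often, which contradicts $\sup_rX_r<\infty$.

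Finally, let $\gamma>1/\kappa$, and write $\eta(r)$ for the step size at time $r$. Choose $b\in(1/\gamma,\kappa)$. Lemma 3(a) gives $\mathbb E\sum_r\eta(r)^b<\infty$. Since $b<1$, it follows that $\sum_r\eta(r)<\infty$ almost surely. Lemma 1(c) then shows that $x_r$ is bounded and has summable increments. $\square$

**Proof of Corollary 2.** Given a pattern with $H$ hits in the first $m$ steps, we claim that
$$\big|\mathbb E\log|M(\eta)|\big|\le C_1H\log(1+\eta),$$
where $C_1$ depends only on $a_+$ and $B$. The upper bound follows from $|M|\le(1+\eta a_+)^H$. For $\eta\le\eta_0$, the lower bound follows from $M\ge(1-\eta a_+)^H$. For $\eta>\eta_0$, Lemma 2 and Jensen's inequality give $\mathbb E\log|M|\ge-2H\log C_0$.

If $H=1$, this conditional expectation is the continuous function $\phi(\eta)=\mathbb E\log|1-\eta a/N|$. The count $H$ is binomial with mean $\mu=Nmp\le\kappa h$, and
$$\mu-\mathbb P(H=1)=\mathbb E[H;H\ge2]\le\mathbb E\,H(H-1)\le\mu^2.$$
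Therefore
$$|\ell(\eta)/\mu-\phi(\eta)|\le2C_1\mu\log(1+\eta).\tag{7}$$

For (a), let $h\to0$ with $\kappa$ fixed. The function $u^\kappa\log(1+\alpha/u)$ decays exponentially in $|\log u|$. By (7) and the convergence of Riemann sums in $\log u$, uniformly in the argument of $D$,
$$\frac D\mu\to\int_0^\infty u^{\kappa-1}\phi\Big(\frac\alpha{u+\epsilon}\Big)du .$$
To evaluate the integral, we use
$$\int_0^\infty u^{\kappa-1}\log|1+z/u|\,du=\frac{\pi}{\kappa\sin\pi\kappa}\operatorname{Re}z^\kappa\qquad(z\in\mathbb R).$$
For $z>0$, integration by parts reduces this to Euler's beta integral. For $z<0$, continue the identity analytically to the slit plane, take real parts, and let $z$ approach the negative axis. Now
$$1-\frac{\alpha a}{N(u+\epsilon)}=\frac{1+(\epsilon-\alpha a/N)/u}{1+\epsilon/u}.$$
By Fubini's theorem, the limit of $D/\mu$ is $\pi\Gamma/(\kappa\sin\pi\kappa)$. Theorem 2 gives (a).

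For (b), the hypothesis provides $c,u_*>0$, independent of $p$, such that $\phi(\eta)\ge c\log(1+\eta)$ whenever $\eta=\alpha/(u+\epsilon)$ and $u\le u_*$. For small $p$, (7) then gives $\ell/\mu\ge c'>0$ on this range. Also $\ell/\mu\ge-C_1\alpha/u$ everywhere. Hence
$$\frac{D(u)}{\mu h}\ge c'\sum_{u_j\le u_*}u_j^\kappa-C_1\alpha\sum_{u_j>u_*}u_j^{\kappa-1}.$$
As $p\to0$, we have $\kappa\to0$. Uniformly in $u$, the first sum tends to infinity and the second stays bounded. So $\min D>0$ for small $p$.

For $\epsilon=0$, changing $\alpha$ only rescales $D$ and its argument. This proves the last assertion. $\square$

## 6 Numerical Evaluation

This section evaluates the formulas above and involves no training runs. It addresses two questions:

- Where do the thresholds lie at production parameters?
- How many features could lie above them?

**System.** We take $N=64$, $\beta_2=0.999$ and the merging periods tested by Zhao et al. (2022).

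| $k$ | $h$ | Tight for $p$ above | Bounded mean loss for $p$ above |
|---:|---:|---:|---:|
| 10 | 0.005 | $7.0\times10^{-5}$ | $2.1\times10^{-4}$ |
| 20 | 0.010 | $1.5\times10^{-4}$ | $4.5\times10^{-4}$ |
| 50 | 0.025 | $3.8\times10^{-4}$ | $1.1\times10^{-3}$ |
| 100 | 0.050 | $7.7\times10^{-4}$ | $2.3\times10^{-3}$ |
| 200 | 0.100 | $1.6\times10^{-3}$ | $4.7\times10^{-3}$ |

*Table 1: The thresholds of Corollary 1. The limiting divergence boundary $\kappa=1/2$ corresponds to $p\approx3.9\times10^{-6}$.*

**Data.** That system has about $10^{11}$ features, $100$ nonzeros per instance and $1{,}000$ instances per mini-batch. The average of $p$ over features is therefore at most about $10^{-6}$.

**Discussion.** By Markov's inequality, at most about $1.4\%$ of the features exceed the tightness threshold at $k=10$, and at most about $0.06\%$ do so at $k=200$. A feature with $p=10^{-6}$ has $\kappa\approx0.13$, well below the limiting divergence boundary. Within our model, stability alone is a reason to keep unmodified $k$-step Adam away from the embedding table.

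## 7 Conclusion

We located the boundary between dense and sparse parameters for $k$-step Adam on least squares. The thresholds $\kappa=k-1$ for tightness and $\kappa=3(k-1)$ for bounded mean loss are exact for all parameter values. Sufficiently rare features cause almost sure divergence, which local update clipping prevents at no communication cost.

The results have limits. The closed-form divergence boundary is exact only as $k(1-\beta_2)\to0$, and we have not computed $h_0$ or $p_0$. Theorem 1 concerns the long run: the excursions behind its lower bound have probability exponentially small in $k$ and may not appear in a practical training run. Momentum, the logistic loss and interacting coordinates are not covered.
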